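# On the Value of a Learning Memory in Exhaustive Random Search

Claude

*Autonomous unpublished manuscript*

We study random search in which points come independently from a generator and are known only through noisy responses. The memory of a search is the number of points it keeps available for further measurement. We ask how many observations a search with a memory of two points needs, in the worst case, to match a search with $n$ observations and unlimited memory, to within $n^{-1/2}$ in value and $1/10$ in probability. The answer has order $n\log n$ for responses from a one-parameter exponential family. For three-valued responses it lies between $n^{5/4}$ and $n^{3/2}$, up to logarithms. For arbitrary responses in $[0,1]$ its order lies between $n^2/\log n$ and $n^2$, and this remains true for a memory of $0.99n$ points.

## I. Introduction

Suppose that a function $Q$ is to be minimized, that trial points come from a random generator, and that $Q(w)$ can only be estimated from noisy responses. Devroye [1] proposed to keep old trial points in a learning memory and to return to them later. He proved convergence for finite and for growing memories. He also argued that a growing memory should save observations even in *exhaustive* problems, where the value at one point says nothing about the value at another. That argument was heuristic. The purpose of this paper is to find how large the saving can be.

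Much of the later work suggests that there is none. When the distribution of the trials is known, some optimal policy never resumes an abandoned trial [2,3]. The worst-case cost of selecting a nearly best one of $n$ alternatives is attained while holding two of them at a time [4,5]. For estimating the fraction of good coins in a population, treating one coin at a time is optimal up to a constant [6].

Lower bounds on memory are known for finite streams, in which the best alternative passes only once [7]. Related separations are known in active learning [8] and in testing distributions of long strings [9]. We know of none for the setting of [1], where the supply of points is inexhaustible and the responses at each point are independent and identically distributed.

Let $N$ be the number of observations that a search with a memory of two points needs in order to match any given search with $n$ observations, in every environment. Section II makes this precise. We show that $N$ is governed by the family of response laws.

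(i) For every one-parameter exponential family, such as zero-one responses or normal responses with a common variance, $N$ has exact order $n\log n$. One procedure, which knows nothing about the environment, attains this order against all competitors.

(ii) With two or more parameters, as for normal responses whose variance depends on the point, $N\ge n^{5/4-o(1)}$. For responses with $d+1\ge3$ values, the exponent of $N$ lies between $1+\gamma$ and $1+2\gamma$, where $\gamma=d/(2d+4)$.

(iii) For arbitrary responses in $[0,1]$ the exponent is exactly 2. It is the same for a memory of one point and for a memory of $(1-\kappa)n$ points, for any fixed $\kappa\in(0,1)$.

Thus the claim of [1] is correct, and the saving can be as large as the square root of the cost. These are worst-case statements, and the environments in the lower bounds are specially constructed.

Several tools are borrowed. The procedure for (i) is a threshold form of successive halving [10], and its analysis uses monotonicity in the manner of the classical theory of elimination rules [11]. The lower bounds use additive secret sharing [12]. One of them also uses the search for a rare biased coin, treated in [13] with known parameters and in [14] with unknown ones.

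## II. Problem Formulation

An *environment* consists of a distribution $G$ on a set of points and a response law $F_w$ for each point $w$, depending measurably on $w$. The mean of $F_w$ is $Q(w)$, and $q_{\min}$ is the essential infimum of $Q$ under $G$.

A *procedure* holds a set of points. At each step it either draws a new point from $G$ and observes one response there, or observes a new independent response at a point it holds. It may drop points at any time, and a dropped point cannot be recovered. At the end it names a held point $W$ as its answer.

Decisions may depend on all past responses and on independent randomization. They may not depend on the coordinates of the points. This is how we express that the problem is exhaustive.

A procedure has *budget* $n$ if it never takes more than $n$ responses. It has *memory* $M$ if it never holds more than $M$ points, counting the one being measured. As in [4,5,7], only points are counted. One may think of them as specimens or as saved states of a simulation. Numerical records are free, which strengthens the lower bounds.

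Let $\mathcal F$ be a family of laws. A procedure with answer $W'$ *matches* a procedure with budget $n$ and answer $W$ if
$$P\{Q(W')\le a+n^{-1/2}\}\ \ge\ P\{Q(W)\le a\}-\tfrac1{10} \tag{1}$$
for every real $a$ and every environment whose response laws lie in $\mathcal F$. Let $N_{\mathcal F}(n,M)$ be the least $N$ such that every procedure with budget $n$ is matched by some procedure with budget $N$ and memory $M$.

We consider three kinds of family.

(i) A *$d$-parameter exponential family* consists of the laws
$$F_\theta(dy)=\exp\{\theta\cdot T(y)-A(\theta)\}\,\omega(dy),\qquad T_1(y)=y .$$
Here $\theta$ ranges over a nonempty open convex subset of $R^d$, and no nontrivial linear combination of $T_1,\dots,T_d$ is $\omega$-almost everywhere constant.

(ii) $\mathcal V_d$ consists of all laws on a given set of $d+1$ numbers in $[0,1]$. It contains the $d$-parameter family with $T(y)=(y,\dots,y^d)$.

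(iii) $\mathcal V_\infty$ consists of all laws on $[0,1]$.

A set of environments is *$(n,N,M,\varepsilon)$-separating* if the following two conditions hold.

(a) Some procedure with budget $n$ has $P\{Q(W)=q_{\min}\}\ge0.9$ in all of them.

(b) Every procedure with budget $N$ and memory $M$ has $P\{Q(W)\le q_{\min}+\varepsilon\}\le0.1$ in at least one of them.

If such a set exists with laws in $\mathcal F$ and $\varepsilon=n^{-1/2}$, then $N_{\mathcal F}(n,M)>N$.

Throughout, $\ell=\ln n$, and
$$\gamma=\tfrac18\quad(d=1),\qquad \gamma=\frac d{2d+4}\quad(d\ge2).$$
The letters $c,C$ denote positive constants that may depend on the family and may change from line to line.

## III. Optimization Procedure

The following procedure has memory 2. Its only inputs are $n\ge2$ and $\delta\in(0,1/2)$. Put $J=\lceil\log_2n\rceil$ and
$$r_j=\lceil40(J-j+\ln(6/\delta))\rceil,\quad K_j=2^{j+1}r_j\quad(0\le j<J),\qquad K_J=\lceil6n\ln(3/\delta)\rceil .$$

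The *score* of a point at level $j$ is the sum $S_j$ of its first $2^j$ responses. Ties are broken by attaching an independent uniform number to each score.

Given thresholds $c_0,\dots,c_{j-1}$, a new point is *screened to level $j$* by taking its scores at levels $0,1,\dots,j$ in turn. It is rejected at the first level $i<j$ where its score exceeds $c_i$. If it is not rejected, it *reaches* level $j$.

(i) *Learning.* For $j=0,\dots,J-1$, screen $K_j$ new points to level $j$. Let $c_j$ be the $r_j$-th smallest score obtained at level $j$, or $+\infty$ if there are fewer than $r_j$ scores. None of these points is kept.

(ii) *Search.* Screen $K_J$ new points to level $J$, always holding the one with the smallest score at that level so far. This point is the answer.

With $K=K_0+\dots+K_J$, the budget is
$$\lceil2(J+1)K+2n\ln(3/\delta)\rceil=O(n\log n\,\log(1/\delta)). \tag{2}$$
If the budget runs out, or if no point reaches level $J$, the current point is the answer.

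This procedure does not need free numerical records. It stores the thresholds, the $r_j$ best scores of the current round and a few counters, which is $O(\log(n/\delta))$ numbers in all.

## IV. Theorems on the Value of Memory

**Theorem 1:** Let the response laws lie in a one-parameter exponential family or in $\mathcal V_1$. Let $W'$ be the answer of the procedure of Section III. Let $W$ be the answer of any procedure with budget $n$, even one designed for the given environment. Then
$$P\{Q(W')\le a\}\ge P\{Q(W)\le a\}-\delta\qquad\text{for all }a. \tag{3}$$

No tolerance in value is needed in (3). The next theorem shows that a small memory cannot avoid the logarithm in (2), and that a second parameter changes the answer.

**Theorem 2:** Fix a $d$-parameter exponential family. For all large $n$ there is an $(n,N,n^\gamma,n^{-1/2})$-separating set of environments with laws in that family, where
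$$N=cn\log n\quad\text{if }d=1,\qquad N=n^{1+\gamma}/\ell^{12}\quad\text{if }d\ge2 .$$

For responses with finitely many values the exponent stays below 2.

**Theorem 3:** If $2\le d<\infty$, then $N_{\mathcal V_d}(n,2)\le Cn^{1+2\gamma}\ell^3$ for all large $n$.

The last two theorems treat general responses.

**Theorem 4:** For every procedure with budget $n$ and every $\delta\in(0,1)$, there is a procedure with memory 1 and budget $O(n^2/\delta^2)$ that satisfies (3) in every environment.

**Theorem 5:** Let $0<\kappa<1$. There is $c_\kappa>0$ such that, for all large $n$ and all $0<\varepsilon\le1/20$, there is an $(n,N,(1-\kappa)n,\varepsilon)$-separating set of environments with laws in $\mathcal V_\infty$, where
$$N=c_\kappa\,n\min\{n/\log n,\ \varepsilon^{-2}\}.$$

The proofs are in the Appendix.

**Corollary:** The following hold for all large $n$.

(i) If $\mathcal F$ is a one-parameter exponential family or $\mathcal V_1$, and $2\le M\le n^{1/8}$, then
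$$cn\log n\le N_{\mathcal F}(n,M)\le Cn\log n .$$

(ii) If $2\le d<\infty$ and $2\le M\le n^\gamma$, then
$$n^{1+\gamma}\ell^{-12}\le N_{\mathcal V_d}(n,M)\le Cn^{1+2\gamma}\ell^3 .$$

(iii) If $\kappa\in(0,1)$ is fixed and $1\le M\le(1-\kappa)n$, then
$$c_\kappa n^2/\log n\le N_{\mathcal V_\infty}(n,M)\le Cn^2 .$$

*Proof:* The upper bounds are Theorems 1, 3 and 4, with $\delta=1/10$. The lower bounds are Theorem 2 and Theorem 5, with $\varepsilon=n^{-1/2}$. ∎

**Remark:** Suppose that the tolerance $n^{-1/2}$ in (1) is replaced by $\varepsilon$. By [5], among $n$ points with responses in $[0,1]$, one within $\varepsilon$ of the best can be found with any fixed confidence in one pass, with memory 2 and $O(n/\varepsilon^2)$ responses. A procedure with budget $n$ sees at most $n$ points. So for $\sqrt{\ell/n}\le\varepsilon\le1/20$, Theorem 5 gives the exact order $n/\varepsilon^2$ for every memory between 2 and $(1-\kappa)n$.

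**Remark:** All the lower bounds use one mechanism. Certain poor points carry information about where the good points are, but only in matching groups. Finding a group takes a few responses at each of many points. Reading it takes many responses at each of a few points. A procedure that forgets must study a point closely before it knows whether the rest of the group will ever appear.

## V. Conclusion

A growing memory can reduce the cost of an exhaustive stochastic search. When the response laws form a one-parameter exponential family, the largest possible gain is a logarithmic factor. When the responses carry one more parameter, the gain can be a power of $n$. For arbitrary bounded responses, a memory that falls short of $n$ points by a fixed fraction can force the cost to be nearly squared.

Two gaps remain. We have not determined the exponent for $\mathcal V_d$, $2\le d<\infty$, within the interval $[1+\gamma,1+2\gamma]$. For $\mathcal V_\infty$ the bounds differ by a factor $\log n$.

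## VI. Appendix

**Lemma 1:** Under the assumptions of Theorem 1, fix the thresholds, and let $p_j$ be the probability that a new point reaches level $j+1$. Suppose that $p_j\ge\frac38\,2^{-j}$ for $0\le j<J$. Then the search phase, run without a budget limit, gives
$$P\{Q(W')\le a\}\ge(1-\delta/3)\,P\{Q(W)\le a\}.$$

*Proof:* In any procedure, the points drawn are conditionally independent given the record. For a point with $2^j$ responses, the posterior of $\theta$ is the prior weighted by $\exp\{\theta S_j-2^jA(\theta)\}$. This posterior increases stochastically with $S_j$, and $F_\theta$ increases stochastically with $\theta$. The same holds in $\mathcal V_1$, with the probability of the larger value as parameter. Hence the functions
$$x\mapsto P\{S_{j+1}\le y\mid S_j=x\},\qquad x\mapsto P\{Q\le a\mid S_J=x\} \tag{4}$$
are nonincreasing.

Modify the competitor without changing its answer. Whenever it asks for response number $2^j+1$ at a point, supply all responses up to number $2^{j+1}$. At the end, continue its answer to $2^J$ responses.

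Let $\mu_j(x)$ be the expected number of its points that receive $2^j$ responses and have $S_j\le x$. Let $\nu_j(x)$ be the probability that a screened point reaches level $j$ with $S_j\le x$. We claim that $\mu_j\le6n\nu_j$ for $0\le j\le J$. This is clear for $j=0$.

Assume it for some $j<J$. The competitor continues at most $n2^{-j}+1\le2n2^{-j}\le6np_j$ points beyond level $j$. So the expected number that it continues with $S_j\le x$ is at most
$$6n\min\{\nu_j(x),p_j\}.$$
Screening passes the smallest scores, so this minimum is the probability that a screened point is continued with $S_j\le x$. An inequality between distribution functions extends to integrals of nonnegative nonincreasing functions. Integrating the first function in (4) proves the claim for $j+1$.

Let $H(x)$ be the probability that the competitor's answer has $S_J\le x$. Then $H\le\min\{1,6n\nu_J\}$. Our search finds a point with $S_J\le x$ with probability at least
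$$1-e^{-K_J\nu_J(x)}\ge1-(\delta/3)^{H(x)}\ge(1-\delta/3)H(x),$$
by concavity. Now integrate the second function in (4). ∎

The next lemma is a standard change of measure.

**Lemma 2:** Let the points include $L$ disjoint kinds. Let $P_j$, $1\le j\le L$, differ from $P_0$ only in the response law of kind $j$, and let the Kullback–Leibler divergence of the old law with respect to the new one be at most $D$. For any procedure with budget $N$,
$$\frac1L\sum_jP_j\{W\text{ is of kind }j\}\le\frac1L+\sqrt{\frac{ND}{2L}} .$$

*Proof:* Add the kinds to the record. If $N_j$ responses are taken from kind $j$, the chain rule gives $\mathrm{KL}(P_0\|P_j)\le D\,E_0N_j$. Apply Pinsker's inequality, average over $j$, and use Jensen's inequality. ∎

**Carriers.** The next three lemmas concern the following construction. Parametrize a $d$-parameter exponential family by its mean vector $u=ET(Y)$, which ranges over an open set. Thus $Q=u_1$. Fix a closed cube $I$ in that set, with center $u^0$.

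Let $\bar T_t$ be the average of $T$ over $t$ responses. By compactness, for $u,u'\in I$ and $0<x\le1$,
$$\mathrm{KL}(F_u\|F_{u'})\le C|u-u'|^2,\qquad P_u\{|\bar T_t-u|_\infty\ge x\}\le2d\,e^{-ctx^2}. \tag{5}$$

We shall hide a message $\sigma\in\{-1,1\}^b$, where $1\le b\le\log_2n$. Let $V$ be the least multiple of $b$ that is at least $(n/\ell^7)^{4\gamma}$. Put
$$\beta=\ell^4\sqrt V/n,\qquad\rho=\ell/\sqrt n .$$
Note that $\beta\to0$.

Fix two disjoint closed cubes $I_0$ and $I_0+v$ in the interior of $I$, on which $u_1>u^0_1$. Choose distinct points $g_1,\dots,g_V$ of a cubic grid in $I_0$ with mesh $\Delta=cV^{-1/d}$. Since $2/d\le1/(4\gamma)$, we have $\rho=o(\Delta)$. Attach $V/b$ of the indices $i$ to each bit of the message, and write $\sigma(i)$ for the bit attached to $i$.

A drawn point is a *carrier* with probability $\beta$. Its *type* $(i,h)$ is then uniform on $\{1,\dots,V\}\times\{0,1\}$, and its mean vector is
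$$g_i+hv+z_{ih}\,\rho\,(1,0,\dots,0).$$
The signs $z_{ih}=\pm1$ are part of the environment. The types $(i,0)$ and $(i,1)$ are *partners*. The signs *encode* $\sigma$ if $z_{i0}z_{i1}=\sigma(i)$ for all $i$.

All other points are *background* points. Their mean vectors have an arbitrary distribution on $\{u\in I:u_1\le u_1^0\}$.

**Lemma 3:** There is a procedure with budget $n/2$ that finds $\sigma$ with probability $1-o(1)$, uniformly over all backgrounds and all signs that encode $\sigma$.

*Proof:* Draw $\lfloor n/\ell^2\rfloor$ points and hold them all. By (5), $C\ell$ responses at each point identify the carriers and their values of $h$. The expected number of carriers is asymptotic to $s=\ell^2\sqrt V$.

Fix a bit. It has $V/b$ types with $h=0$. Each appears in the first half of the draws with probability $(1+o(1))s/(4V)$, and these events are negatively correlated. By Chebyshev's inequality, at least $s/(8b)$ of them appear, except with probability $O(b/s)$. The second half of the draws then misses all their partners with probability at most $\exp\{-cs^2/(bV)\}\le e^{-c\ell^3}$. So with probability $1-o(1)$ we hold two partners for every bit.

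To locate them, work in rounds. The accuracy $x$ starts at $s^{-1/d}$ and is halved in each round, and the last round is the first with $x<\Delta/10$. In each round, use $C\ell/x^2$ responses at every remaining carrier to estimate its grid point to within $x$ in the maximum norm. Then drop every carrier whose estimate is farther than $2x$ from all the other estimates.

For large $C$, all estimates are correct with probability $1-o(1)$. On that event, carriers with the same index $i$ are never dropped, and the last round identifies their types.

A carrier survives a round only if its grid point is within $4x$ of that of another carrier drawn. The expected number of such carriers is at most $Cs^2x^d$. So on the above event each round, including the first, has expected cost at most $C\ell s^2x^{d-2}$. This bound is largest in the first round if $d\ge2$, and in the last if $d=1$. In both cases it is at most $C\ell^5V^{1/(4\gamma)}$. There are $O(\ell)$ rounds, so the expected cost so far is $O(n/\ell)$. By Markov's inequality the cost is at most $n/4$ with probability $1-o(1)$.

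Finally, choose two partners for each bit, and take $\lfloor n/(8b)\rfloor$ responses at each. By (5), each sign is read wrongly with probability at most $Ce^{-c\ell^2/b}\le Cn^{-c}$. The products of the signs give $\sigma$. ∎

**Lemma 4:** Fix a background and a procedure with budget $N\le n^{1+\gamma}/\ell^{12}$ and memory $M\le n^\gamma$. Add to its record the type of each carrier and the law of each background point drawn. Let $P_\sigma$ be the law of this record when the signs are uniform among those encoding $\sigma$. Let $P_*$ be its law when all signs are independent and uniform. Then the total variation distance between $P_\sigma$ and $P_*$ is $O(\ell^{-1/2})$.

*Proof:* Work under $P_*$. Given the record, the signs are independent. Let $m_{ih}$ be the conditional mean of $z_{ih}$. Each $m_{ih}$ is a martingale that starts at 0 and moves only at responses of type $(i,h)$.

By (5), one response carries mutual information at most $C\rho^2$ about its sign. By Pinsker's inequality, the conditional mean square of the resulting increment is at most $C\rho^2$. Therefore, at every step,
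$$E\sum_{i,h}m_{ih}^2\le CN\rho^2. \tag{6}$$
The signs under $P_\sigma$ have density $\prod_i(1+\sigma(i)z_{i0}z_{i1})$ with respect to independent signs. Hence
$$\frac{dP_\sigma}{dP_*}=\prod_i\bigl(1+\sigma(i)m_{i0}m_{i1}\bigr). \tag{7}$$

Call a draw a *clash* if it produces a carrier while a carrier of the partner type is held. The probability that a clash ever occurs is at most $N\beta M/(2V)$. Stop at the end of the procedure, or at the first clash, before its response is taken. At that time put
$$\Phi=\sum_im_{i0}^2m_{i1}^2,\qquad Z=\sum_i\sigma(i)m_{i0}m_{i1}.$$

If no carrier with index $i$ was measured, the $i$-th term of $\Phi$ is zero. Otherwise consider the last draw with index $i$ that is not a clash, and let its type be $(i,h)$. No carrier of type $(i,1-h)$ is held at that moment, and none is measured afterwards. So $m_{i,1-h}$ never changes again.

It follows that $\Phi$ is at most the sum, over all draws of carriers, of the value of $m^2$ for the partner type at the time of the draw. A draw has any given type with probability $\beta/(2V)$, independently of the past. By (6),
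$$E\Phi\le CN^2\rho^2\beta/V .$$
The products $m_{i0}m_{i1}$ are martingales, and no two of them move at the same step. Hence $EZ^2=E\Phi$.

If there is no clash and $\Phi\le1/4$, then (7) is at least $e^{Z-\Phi}\ge1-|Z|-\Phi$. Thus the total variation distance is
$$E\Bigl(1-\frac{dP_\sigma}{dP_*}\Bigr)_+\le\frac{N\beta M}{2V}+\sqrt{E\Phi}+4E\Phi .$$
Since $\beta/V\le\ell^{11}n^{-1-2\gamma}$, we have $N\beta(M+N\rho^2)/V\le2/\ell$. The lemma follows. ∎

For the next lemma let $d=1$. Let $F^0$ be the law with mean $u^0$, and let $\tau^2$ be its variance. For small $\lambda>0$ the family contains the law
$$F^\lambda(dy)=\exp\{\lambda(u^0-y)-\Lambda(\lambda)\}F^0(dy),\qquad\Lambda(\lambda)=\tfrac12\tau^2\lambda^2+O(\lambda^3).$$
Its mean is $u^0-\Lambda'(\lambda)$, where $\Lambda'(\lambda)\sim\tau^2\lambda$.

Let $L$ be the power of two with $\frac1{40}\log_2n<L\le\frac1{20}\log_2n$. For a constant $K\ge1$ put
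$$\lambda_j=2^{-j}n^{-1/20},\qquad\eta_j=\frac K{n\lambda_j^2}\qquad(1\le j\le L).$$
Then $\lambda_j\ge n^{-1/10}$ and $1/n\le\eta_j\le Kn^{-4/5}$. In *background $j$*, a point is *good*, with law $F^{\lambda_j}$, with probability $\eta_j$. Otherwise it has law $F^0$.

**Lemma 5:** Let $P_j$ refer to background $j$ and independent signs. For any procedure with budget $N\le n\ell$, whatever its memory,
$$\frac1L\sum_jP_j\{W\text{ is good}\}\le\frac{CKN}{nL}+o(1).$$

*Proof:* Let $P_0$ refer to the background with no good points. Add the types of the carriers to the record. Let $y_{ij}$ be the log likelihood ratio of $F^{\lambda_j}$ to $F^0$ for the responses at the $i$-th background point. Then
$$P_j\{W\text{ is not good}\}=E_0\prod_i\bigl(1-\eta_j+\eta_je^{y_{ij}}\,1\{i\text{ is not the answer}\}\bigr).$$

Fix a smooth function $\psi$ with $0\le\psi(y)\le e^y$, equal to $e^y$ for $y\le1$ and to 0 for $y\ge2$. Replace $e^y$ by $\psi(y)$ in the product. Then use $\prod(1+x_i)\ge1+\sum x_i-\sum x_i^2$, which holds when all $|x_i|\le1/2$. This gives
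$$P_j\{W\text{ is good}\}\le\eta_jE_0\sum_i\bigl(1-\psi(y_{ij})\bigr)+C\eta_j+C\eta_j^2N. \tag{8}$$
The last two terms are $o(1)$.

Each $y_{ij}$ starts at 0, where $\psi=1$. A response $Y$ changes it by $\xi=\lambda_j(u^0-Y)-\Lambda(\lambda_j)$. By Taylor's formula, uniformly in $y$,
$$E_0\psi(y+\xi)-\psi(y)=\tfrac12\tau^2\lambda_j^2\,(\psi''-\psi')(y)+O(\lambda_j^3).$$
Moreover $\psi''=\psi'$ outside $[1,2]$. So the first term on the right of (8) is at most
$$\frac{CK}n\,E_0\sum\bigl(1\{1\le y_j\le2\}+\lambda_j\bigr). \tag{9}$$
The sum runs over the steps at which a background point is measured, and $y_j$ is that point's log likelihood ratio just before the step.

At any step, $y_j\in[1,2]$ for at most four values of $j$. To see this, write $y_j=\lambda_jx-t\Lambda(\lambda_j)$, where $x$ and $t$ do not depend on $j$. Let $j_0$ be the first index with $y_{j_0}\ge1$. Then $x>t\Lambda(\lambda_{j_0})/\lambda_{j_0}$. For large $n$ and $j>j_0$,
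$$\Lambda(\lambda_j)/\lambda_j\le\tfrac23\,\Lambda(\lambda_{j_0})/\lambda_{j_0},$$
and so $\lambda_jx/3\le y_j\le\lambda_jx$. Thus $y_j\in[1,2]$ forces $\lambda_jx\in[1,6]$, which allows at most three further indices.

Since $\sum_j\lambda_j\le1$, the sum of (9) over $j$ is at most $CKN/n$. ∎

**Proof of Theorem 1:** Call $c_j$ *accurate* if $\frac34\le2^{j+1}p_j\le\frac54$. Suppose that the earlier thresholds are accurate. Then a new point reaches level $j$ with probability at least $\frac32\,2^{-j-1}$, and its tie-broken score has no atoms.

If $p_j$ is too small, a binomial variable with mean $3r_j/4$ is at least $r_j$. If $p_j$ is too large, a binomial variable with mean $5r_j/4$ is less than $r_j$. By Chernoff's bounds these events have total probability at most $2e^{-r_j/40}$. Summing over $j$, all thresholds are accurate except with probability $\delta/3$.

While the thresholds are accurate, screening one point costs at most $2n$ responses, and its conditional expected cost is at most $1+\sum_ip_i2^i\le J+1$. Let $X$ be the total cost incurred until the end, or until an inaccurate threshold is set. Since $e^x\le1+2x$ on $[0,1]$,
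$$Ee^{X/(2n)}\le e^{K(J+1)/n},$$
with $K$ as in (2). So $X$ exceeds the budget with probability at most $\delta/3$. Lemma 1 accounts for the remaining $\delta/3$. ∎

**Proof of Theorem 2:** In both cases there are $L=2^b$ backgrounds, whose indices $j$ we identify with the messages $\sigma$. The set of environments consists of each background $j$ combined with each choice of signs that encodes $j$.

The unrestricted procedure first finds $j$ by Lemma 3. To treat a procedure with memory $n^\gamma$, we average its probability of success over $j$ and over the signs. By Lemma 4, making the signs independent changes this average by $o(1)$.

*Case $d=1$.* Use the backgrounds of Lemma 5. The good points are the minimizers, and all other points are worse by more than $n^{-1/2}$.

Knowing $j$, test new points one at a time, in the manner of [13]. A batch of $\lceil C/\lambda_j^2\rceil$ responses votes $+1$ if its average is below $u^0-\Lambda'(\lambda_j)/2$, and $-1$ otherwise. By (5), the probability of $+1$ is at least $2/3$ for a good point and at most $1/3$ for any other point. Start a counter at 1 and add the votes. Drop the point at 0, and accept it at $H=\lceil2\log_2n\rceil$.

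By the gambler's ruin bounds, a good point is accepted with probability at least $1/2$ and uses at most $3H$ batches on average. Any other point is accepted with probability at most $2/n^2$ and uses at most 3 batches on average.

So at most $4/\eta_j$ points are tested on average, and a wrong acceptance has probability $o(1)$. By Wald's identity the expected cost is at most $C/(\eta_j\lambda_j^2)=Cn/K$. Fix $K$ so that this is at most $n/100$. Markov's inequality then gives condition (a).

Lemma 5 gives condition (b) for $N=cn\log n$, when $c$ is small.

*Case $d\ge2$.* Let $L$ be the power of two in $(n^\gamma/2,n^\gamma]$. Take $L$ equally likely kinds of background points. Their mean vectors have first coordinate $u^0_1$ and are $cL^{-1/(d-1)}$ apart in the remaining coordinates. In background $j$, the first coordinate of kind $j$ is lowered by $2n^{-1/2}$.

Knowing $j$, draw $\lceil L\ell\rceil$ points and take $C\ell L^{2/(d-1)}$ responses at each. This finds a point of kind $j$ with probability $1-o(1)$. The cost is $o(n)$, because $\gamma(d+1)/(d-1)<1$. This gives (a).

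For (b), condition on the independent signs and apply Lemma 2 with $D=C/n$. The average probability of success is at most $1/L+C\sqrt{N/(nL)}=o(1)$. ∎

**Proof of Theorem 3:** Identify a law with its probability vector $u\in R^{d+1}$. Square roots of vectors are taken coordinatewise. Put $t=n^{2/(d+2)}$, so that $t\le t^{d/2}=n/t=n^{2\gamma}$.

Draw $n$ points. At each one take a Poisson number of responses with mean $t$, and drop it. Run the given procedure on these records. When it exhausts a record, or names that record's point as its answer, we find a *substitute* for the point, unless we have one already. We take $\lceil Cn\ell\rceil$ further responses at the substitute and use them to continue the record. We always hold the substitute whose further responses have the smallest average. It is our answer.

*Finding a substitute.* Let $y$ be the vector of counts in the record. Draw candidates until one passes the following two tests.

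(i) For $s=1,2,4,\dots$ up to $t$, let $\hat u_s$ be the frequencies in $s$ responses. Reject if
$$|\sqrt{\hat u_s}-\sqrt{y/t}|>2C_1\sqrt{\ell/s}.$$

(ii) Take a new Poisson sample with mean size $2t$ and counts $S$. Accept with probability $h(y,S)/h^*(y)$, where
$$h(y,S)=\prod_k\binom{S_k}{y_k}2^{-S_k},\qquad h^*(y)=\prod_k(y_k+1)^{-1/2}.$$

The ratio is at most 1, since $\binom Sy2^{-S}\le(S+1)^{-1/2}$ for $0\le y\le S$. By Poisson thinning, $E_uh(y,S)$ is the probability that a point with law $u$ produces the counts $y$.

By Bernstein's inequality, for large $C_1$ a point with law $u$ and own counts $y$ satisfies
$$|\sqrt{\hat u_s}-\sqrt u|\le C_1\sqrt{\ell/s}\ \text{ for all these }s,\qquad|\sqrt y-\sqrt{tu}|\le C_1\sqrt\ell, \tag{10}$$
except with probability $n^{-5}$.

Imagine that each original point also takes test (i) against its own counts. It passes when (10) holds. Let $m(y)$ be the probability that it has counts $y$ and passes. A candidate is accepted with probability $m(y)/h^*(y)$. The accepted candidate has the conditional law of the original point, given its record and given that it passes.

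So a record and its substitute have the same joint law as a record and its original, to within $n^{-5}$ in total variation. We may suppose that substitutes for all $n$ records are generated in advance and paid for only when used. Then the substitute of the simulated answer has the law of $W$, to within $n^{-4}$.

By Hoeffding's inequality, with probability $1-o(1)$ all the averages of further responses are within $n^{-1/2}/2$ of their means. Our answer is then worse than that substitute by at most $n^{-1/2}$.

*Cost.* Restrict to the event that all the originals satisfy (10). Each $\sqrt y$ then lies in the shell of points within $C_1\sqrt\ell$ of the sphere of radius $\sqrt t$. Each record has at least $t/2$ responses, so at most $2n/t+1$ substitutes are used. Their further responses cost $O(n^{1+2\gamma}\ell)$.

Let $c(u,y)$ be the expected cost of testing a candidate with law $u$. By Wald's identity the factor $m(y)$ cancels, and the expected cost of finding a substitute for one record is at most
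$$\sup_u\sum_{y:\ \sqrt y\text{ in the shell}}h^*(y)\,c(u,y). \tag{11}$$
By the first part of (10), $c(u,y)\le Ct\ell/\max\{r^2,\ell\}$, where $r=|\sqrt y-\sqrt{tu}|$.

The vectors $y$ with $\sqrt y$ in one unit lattice cube have total weight $h^*$ at most $3^{d+1}$. For $r\ge\sqrt\ell$, at most $C\sqrt\ell\,r^d$ such cubes meet the shell within distance $r$ of $\sqrt{tu}$. Sum over dyadic $r\le C\sqrt t$ and use $d\ge2$. This shows that (11) is at most $C\ell^3t^{d/2}$.

The total expected cost is therefore $O(n^{1+2\gamma}\ell^3)$. Stopping at 20 times this bound loses probability at most $1/20$, and (1) follows. ∎

**Proof of Theorem 4:** A *tape* is a list of $n$ responses at a new point. The given procedure is a randomized rule that receives $n$ tapes in order and names an index $I$. The difficulty is that the point it names must still be held.

Let $K=\lceil64n/\delta^2\rceil$. Record $K$ tapes $X=(X_1,\dots,X_K)$, dropping their points. Then make up to $K$ *trials*. In a trial, draw a new point and record its tape. Put this tape in a uniformly chosen one of the $n$ positions. Fill the other positions by sampling from $X$ without replacement, and run the rule. If it names the new tape, stop and answer with the new point. If all trials fail, answer with the last point.

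Given $X$, the trials are independent and identically distributed. Put $p=P\{Q(W)\le a\}$ and
$$Z_a=n\,P\{\text{a trial stops at a point with }Q\le a\mid X\}.$$
Then $EZ_a=p$. We claim that
$$\operatorname{Var}Z_a\le4n/K. \tag{12}$$

The function $g=Z_a-p$ is symmetric in the tapes. Let $g_r$ be its conditional expectation given $r$ of them. Run the rule on $n$ independent tapes $X'$, and let $X'_{-i}$ omit the $i$-th tape. Conditioning on the tapes used in a trial gives
$$Eg^2=E(gZ_a)=E\bigl[g_{n-1}(X'_{-I})\,1\{Q(W)\le a\}\bigr].$$
Therefore
$$Eg^2\le\bigl(Eg_n^2\bigr)^{1/2}+\Bigl(\sum_{i=1}^nE\bigl[g_n(X')-g_{n-1}(X'_{-i})\bigr]^2\Bigr)^{1/2}. \tag{13}$$

Write $g$ in its Hoeffding decomposition [15], as a sum of orthogonal terms indexed by the nonempty sets of tapes. Let $v_r$ be the total mean square of the terms of order $r$, and put $\alpha_r=\binom nr/\binom Kr$. By symmetry, the two quantities under the roots in (13) are $\sum\alpha_rv_r$ and $\sum r\alpha_rv_r$. Since $r\alpha_r\le r(n/K)^r\le n/K$, each is at most $(n/K)Eg^2$. This proves (12).

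The same argument applies to $Z=Z_\infty$, whose mean is 1. Given $X$, the first trial that stops has $Q\le a$ with probability $Z_a/Z$, which we take to be 0 when $Z=0$. Since $Z_a\le Z$,
$$|Z_a/Z-p|\le|Z_a-p|+|Z-1|.$$
By (12), the right side has mean at most $4\sqrt{n/K}\le\delta/2$. All $K$ trials fail with probability at most
$$P\{Z<1/2\}+e^{-K/(2n)}\le16n/K+e^{-K/(2n)}\le\delta/2 .$$
This proves (3). The budget is $2Kn$ and the memory is 1. ∎

**Proof of Theorem 5:** Put
$$s=\lfloor(1-\kappa/2)n\rfloor,\quad k=\lceil20\ell/\kappa\rceil+1,\quad L=\lfloor\kappa n/100\rfloor,\quad\rho=1000k/(\kappa n).$$
Choose $r$ so that $\binom sk/(2n)<2^r\le\binom sk/n$. Then $2^r$ grows faster than any power of $n$.

*Labels* are the elements of $\{0,1\}^r$, added modulo 2. A *group* is a set of $k$ distinct labels with sum zero. An environment is specified by $j\in Z/LZ$ and by a *share* $z_{x,E}\in Z/LZ$ for every group $E$ and every $x\in E$, subject to
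$$\sum_{x\in E}z_{x,E}=j\quad\text{for every group }E. \tag{14}$$

With probability $1-\kappa/8$ a drawn point is a carrier with a uniform label $x$. With probability $1-\rho$, a response at this point is a code for $x$. With probability $\rho$ it is a code for $x$ together with all the shares of $x$, and we then say that $x$ is *exposed*. The finitely many codes are fixed distinct numbers in $[2/3,1]$.

Otherwise the point is of one of $L$ equally likely kinds. Kind $i$ responds with $a_i$ or $a_i+1/2$, where the $a_i$ are distinct numbers in $(0,1/20)$. The probabilities are chosen so that the mean is $1/4-2\varepsilon$ for kind $j$ and $1/4$ for the other kinds. Thus one response reveals the label or the kind of a point, and only kind $j$ is within $\varepsilon$ of $q_{\min}$.

*Condition (a).* Draw $\lfloor(1-\kappa/4)n\rfloor$ points and hold them all. They include a point of kind $j$ with probability at least $1-e^{-9}$. With probability $1-o(1)$ they include at least $s$ carriers, all with distinct labels.

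The label sums over the $k$-subsets of the first $s$ carriers are uniform and pairwise independent. By Chebyshev's inequality one of them is zero, except with probability $2^r/\binom sk\le1/n$.

Measure these $k$ carriers until all are exposed. The expected cost is at most $k/\rho=\kappa n/1000$, so the cost exceeds $\kappa n/4$ with probability at most $0.004$. Now (14) gives $j$, and we answer with a point of kind $j$.

*Condition (b).* Take $c_\kappa$ so small that $N\le n^2$ and $N\rho\le\kappa n/8$. Fix $j$. Compare shares that are uniform subject to (14) with shares that are completely independent. The two laws of the record agree on the event that no group is wholly exposed. We show that this event has probability $1-o(1)$.

With probability $1-o(1)$, all labels drawn are distinct and at most $\kappa n/4$ are exposed. Suppose that this holds and that some group is wholly exposed. When its last member was drawn, each of the other members was either already exposed or still held.

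At most $s'=\lfloor(1-3\kappa/4)n\rfloor$ labels are exposed or held at any time. The new label must be the sum of $k-1$ of them. The probability that this happens at some draw is at most
$$N\binom{s'}{k-1}2^{-r}\le2n^3(s'/s)^{k-1}\le2n^3(1-\kappa/5)^{k-1}\le2/n .$$

So we may take the shares to be independent, at a loss of $o(1)$. Condition on them and apply Lemma 2 with $D=C\varepsilon^2$. The average probability of success is at most
$$1/L+C\sqrt{N\varepsilon^2/L}+o(1).$$
Since $N\varepsilon^2\le c_\kappa n$, this is below $0.1$ for small $c_\kappa$ and large $n$. ∎
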